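# Interactive Shuffle Model of Private Learning: Tight Message, Sample, and Accuracy Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private learning from $n$ clients who reach an untrusted server through a shuffler over any number of rounds. With enough anonymous messages, this model is as powerful as a trusted curator, so its basic complexity measure is the number $m$ of messages per client. Known lower bounds on $m$ are for one round, which leaves open whether interaction can replace messages. We show that it cannot: for the tasks below, an anonymous message is worth $\Theta(\log n)$ bits sent to a curator, whatever its length and however many rounds are used.

Learning a class of statistical query dimension $D$ requires $(en)^{m+1}=\Omega(D)$. Conversely, every efficient private learner on $d$-bit records can be run with $(1+o(1))\,d/\log_2 n+O(1)$ messages per client, when $n$ is superpolynomial in $d$ and $\delta=1/\mathrm{poly}(n)$. This determines the message complexity of learning parities, including the leading constant. For stochastic convex optimization, the optimal excess risk with $m$ messages per client on average is $\Theta\big(\min\{1,\,1/\sqrt n+\sqrt{d/(nm\log n)}\}\big)$, whenever $m$ is polynomially below $n\epsilon^2/\log(1/\delta)$. We obtain matching bounds for selection as well.

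## 1 Introduction

Consider $n$ clients, each holding one record drawn from an unknown distribution $P$. A server wants to learn from these records, for example by finding an accurate classifier or by minimizing a convex population loss

$$F(\theta)=\mathbb E_{x\sim P}\,f(\theta;x),\qquad \theta\in\mathcal C\subset\mathbb R^d. \tag{1}$$

In the shuffle model [CSU+19, EFM+19], messages reach the server without the names of their senders, and everything the server sees must be differentially private. A protocol can spend three resources: (i) clients, which supply the samples, (ii) anonymous messages, each of which must be routed through the shuffler, and (iii) rounds of interaction.

For one round, strong lower bounds relate the first two resources. With $m$ messages per client, learning parities on $d$ bits takes $\Omega(2^{d/(m+1)})$ clients, and selection takes $\Omega(d/m)$ clients [CGKM21]. Optimal vector mean estimation takes $\Omega(\min\{d,n\epsilon^2\}/\log n)$ messages per client [AFN+24].

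A second round changes the model considerably. Clients can use the shuffler to agree on secret keys and then run secure computation [IKOS06, BHNS20]. Given the transcript, their private states are now dependent, and a single later message may encrypt an entire record. The one-round proofs treat each client as a separate local randomizer, so they no longer apply. To our knowledge, no previous result rules out an interactive protocol that matches a trusted curator on all of these tasks with a constant number of messages per client.

In this paper we determine how many messages interactive protocols need. Our contributions are the following.

- We prove lower bounds that allow any number of rounds, messages of any length, stateful clients, and unlimited non-anonymous communication. They assume privacy only against the server, with no robustness to dropouts or collusion. The proofs rest on one reduction (Lemma 6). Revealing the senders makes the transcript factor across clients, and each client's contribution then depends only on the original transcript and the positions of that client's own messages.
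- We simulate any efficient private algorithm with about $d/\log_2 n$ messages per client, while also protecting against small coalitions of clients. The lower bound for parities shows that the leading constant is optimal.
- We give matching upper and lower bounds for convex optimization and selection. For convex optimization, they agree up to constants outside a window of values of $m$ of multiplicative width $n^{o(1)}$, and up to $O(\sqrt{\log n})$ inside it.

### 1.1 Related Work

#### 1.1.1 Message-Privacy Trade-offs

The closest lower bounds are those of Chen et al. [CGKM21] and Beimel et al. [BHNS20]. The former show that the randomizer of a one-round $m$-message protocol is approximately dominated by a fixed measure, up to a factor $n^{O(m)}$. The latter bound the mutual information between one client's input and messages in one round. Our counting steps are interactive counterparts of these statements.

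Asi et al. [AFN+24] treat one-round mean estimation, and [AFN+26] studies selection through federated interfaces. Cheu and Ullman [CU21] prove bounds that do not depend on $m$, for protocols that remain private when most clients drop out. Without such an assumption, even one round is universal if messages are unlimited [BEGI25].

#### 1.1.2 Interactive Protocols and Private Optimization

Ishai et al. [IKOS06] introduced secure computation from anonymity, including the split-and-mix protocol for summation. Its message complexity was sharpened in [BBGN20, GMPV20]. Beimel et al. [BHNS20] compute any functionality in two rounds with an honest majority, using key exchanges between pairs of clients. Our simulation instead combines split-and-mix with the private circuits of [ISW03], so that a client's message count is governed by the length of one record.

Girgis et al. [GDD+20] obtain near-central rates for empirical risk minimization from sampled, locally randomized gradients. Central rates for the population loss, up to logarithms, are obtained in [CJMP22, LR23]. Our optimization protocol follows the sampling-and-composition approach of [BST14, GDD+20] and the localization scheme of [FKT20].

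#### 1.1.3 Interactive Lower Bounds

We use Jayram's Hellinger inequality for blackboard protocols [Jay09]. It was applied to communication-limited estimation in [BGM+16] and to local privacy in [DR19]. It needs a product structure that shuffled transcripts lack. Revealing an auxiliary variable and paying for its entropy is also a known device in bounds on secret-key agreement [RW03].

**Organization.** Section 2 defines the model and collects known tools. Section 3 states the results. Section 4 proves the lower bounds, Section 5 analyzes the protocols, and Section 6 lists what remains open.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Information is measured in nats. Throughout, $n\ge2$, $0<\epsilon\le1$ and $0<\delta<1/e$.

### 2.1 Interactive Shuffle Protocols

**Definition 1 (Protocol).** Client $i$ holds a record $x_i$ and independent private coins. In each round it uses its record, its coins and the transcript so far to produce a *signed* message and a finite multiset of *anonymous* messages. The signed messages are appended to the transcript with their senders' names. The anonymous messages of the round are appended in uniformly random order.

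Messages are finite strings of any length. The transcript determines when the protocol stops, which must happen with probability one on every input. The output is a randomized function of the final transcript $\Pi$.

Public coins and server messages need no separate treatment, since client 1 can generate them as signed messages.

**Definition 2 (Load).** A protocol has *maximum load* $m$ if no client ever sends more than $m$ anonymous messages in the whole execution. It has *average load* $m$ if, on every input, the expected total number of anonymous messages is at most $mn$.

Signed messages are free in our lower bounds. Our protocols count them toward the load.

**Definition 3 (Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(x)\in E]\le e^\epsilon\Pr[\mathcal A(x')\in E]+\delta$$
for all events $E$ and all inputs $x,x'$ that differ in one record. A protocol is $(\epsilon,\delta)$-DP if $\Pi$ is. It is $(\epsilon,\delta)$-DP *against $t$ colluders* if this remains true, for the records of the other clients, when the records and coins of any fixed $t$ clients are added to $\Pi$. Colluders follow the protocol.

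### 2.2 Composition and Local Randomizers

**Lemma 1 (Strong composition [DR14, Theorem 3.20]).** An adaptive composition of $T$ mechanisms, each $(\epsilon',0)$-DP, is $\big(\epsilon'\sqrt{2T\ln(1/\delta)}+T\epsilon'(e^{\epsilon'}-1),\ \delta\big)$-DP.

A randomizer is $\kappa$-LDP if its output probabilities on any two inputs are within a factor $e^\kappa$. The following randomizer is that of [DJW18], with its output quantized as in [GDD+20].

**Lemma 2 ([DJW18, GDD+20]).** There is a $1$-LDP randomizer $\mathcal R$ on the unit ball of $\mathbb R^d$ with finite range, $\mathbb E\,\mathcal R(g)=g$, and $\mathbb E\|\mathcal R(g)-g\|^2\le c_0d$, where $c_0$ is an absolute constant.

### 2.3 Secure Summation and Private Circuits

In split-and-mix summation over $\mathbb F_2^\ell$, a participant $j$ with input $z_j$ draws uniform vectors $u_{j,1},\dots,u_{j,w}$. It sends each pair $(s,u_{j,s})$ anonymously, and sends $z_j+\sum_su_{j,s}$ as a signed message. Adding all the published vectors gives $\sum_jz_j$.

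**Lemma 3 (Secure summation; cf. [BBGN20, GMPV20]).** Let $\nu\ge2$, $\sigma>0$ and $w=2+\lceil(\ell+2\sigma)/\log\nu\rceil$. With at least $e\nu$ participants, the transcript is within total variation distance $2^{-\sigma}$ of a distribution that depends on the inputs only through their sum.

The leading constant in $w$ matters for us, so we include a proof in Appendix A.

**Lemma 4 (Private circuits [ISW03]).** For every Boolean circuit of size $S$ and every $p\ge1$, there is a circuit of size $O(Sp^2)$, with fan-in two and random-bit gates, that has the following properties. Suppose each input bit is independently encoded as $2p+1$ uniformly random bits with that parity. Then each original output bit is the parity of a designated set of output wires, and the joint law of any $p$ wires does not depend on the input.

### 2.4 Hellinger Distance

For finite nonnegative measures on a countable set, let $h^2(A,B)=\sum_\omega(\sqrt{A(\omega)}-\sqrt{B(\omega)})^2$, and let $|A|$ denote total mass. For probability measures, $\mathrm{TV}\le h$, and post-processing does not increase $h$. We also use

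$$h^2(A,B)\le\sum_\omega\frac{(B(\omega)-A(\omega))^2}{A(\omega)}\quad\text{if }B\ll A, \tag{2}$$

$$h^2(A+A',B+B')\le h^2(A,B)+|A'|+|B'|. \tag{3}$$

Both inequalities hold term by term.

## 3 Main Results

We first state the results on learning, and then those on optimization and selection. All lower bounds hold for any number of rounds.

### 3.1 Learning

A protocol *learns* a class of $\pm1$-valued functions on a finite domain if, for every target in the class and every distribution of examples, it outputs a hypothesis of error at most $1/4$ with probability at least $2/3$. Each client holds one independent labeled example, and the hypothesis may be improper.

The class has *statistical query (SQ) dimension* at least $D$ [BFJ+94] if it contains $c_1,\dots,c_D$ such that, under some distribution, $|\mathbb E\,c_\theta c_{\theta'}|\le1/D$ for all $\theta\ne\theta'$.

**Theorem 1.** Let $\delta\le10^{-4}/n$. If an $(\epsilon,\delta)$-DP protocol with maximum load $m$ learns a class of SQ dimension at least $D$, then
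$$(en)^{m+1}\ge D/64.$$

**Theorem 2.** Let $\mathcal A$ be an $(\epsilon,\delta)$-DP algorithm on $k$ records of $d$ bits each. Suppose it is computed from the records and uniform random bits by a circuit of size $S$, inputs and outputs included. Let $t\ge0$, $0<\beta<1$ and $Q=C(S+t)^4$, where $C$ is an absolute constant. For every $n\ge2Q$ there is a protocol with these guarantees.

1. **Accuracy:** its output is distributed exactly as $\mathcal A(x_1,\dots,x_k)$.
2. **Communication:** its maximum load is at most
$$\frac{d+4+10\log(Q/\beta)}{\log(n/Q)}+20.$$
3. **Privacy:** it is $(\epsilon,\delta+4\beta)$-DP against $t$ colluders.

**Corollary 1 (Parities).** Fix $\epsilon$ and $a>1$, and let $\delta=n^{-a}$. Let $m^*(d,n)$ be the least maximum load of an $(\epsilon,\delta)$-DP protocol that learns parities on $d$ bits. There is a constant $K$ such that, for all large $d$ and all $d^{2K}\le n\le2^d$,
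$$\frac{d-6}{\log(en)}-1\ \le\ m^*(d,n)\ \le\ \frac{d}{\log n-K\log d}+O_a(1).$$
In particular, $m^*(d,n)=(1+o(1))\,d/\log n\pm O(1)$ when $n=d^{\omega(1)}$.

We prove these results in Sections 4.2, 5.1 and 5.2, respectively.

**Remark 1 (Comparison with [CGKM21]).** Theorem 1 extends the one-round bound $n=\Omega(2^{d/(m+1)})$ to arbitrarily many rounds, with the same exponent. Corollary 1 shows that, for a large constant $m$, interaction achieves $n=2^{d/(m-O(1))}\mathrm{poly}(d)$.

**Remark 2 (Constant load).** With polynomially many clients and a constant number of messages each, only classes of polynomial SQ dimension can be learned. This holds even though the model supports general secure computation.

### 3.2 Optimization and Selection

In (1), let $\mathcal C$ be a closed convex subset of the unit ball, and let each $f(\cdot;x)$ be convex and $1$-Lipschitz on $\mathbb R^d$. The excess risk of an output $\hat\theta\in\mathcal C$ is $\mathbb EF(\hat\theta)-\min_{\mathcal C}F$. Define

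$$m_0=\frac{n\epsilon^2}{120\ln(1/\delta)},\qquad \kappa=1+\Big\lfloor\tfrac12\ln\frac{m_0}{m}\Big\rfloor\quad\text{for }1\le m\le m_0. \tag{4}$$

**Theorem 3 (Convex optimization).**

1. **Lower bound:** Let $m\ge1$ and $\delta\le10^{-4}/n$. There is a linear loss on the unit ball for which every $(\epsilon,\delta)$-DP protocol with average load $m$ has worst-case excess risk
$$\Omega\left(\min\left\{1,\ \frac1{\sqrt n}+\sqrt{\frac{d}{nm\ln n}}\right\}\right).$$
2. **Achievability:** For $1\le m\le m_0$, there is an $(\epsilon,\delta)$-DP protocol with average load $m$ and excess risk
$$O\left(\frac1{\sqrt n}+\sqrt{\frac d{nm\kappa}}\right).$$

**Remark 3 (Optimality).** If $m\le n^{-\gamma}m_0$ for a fixed $\gamma>0$, then $\kappa=\Theta(\ln n)$. Since the excess risk never exceeds 2, the two bounds then match up to constants. At $m=m_0$, the protocol attains the optimal central rate $O\big(1/\sqrt n+\sqrt{d\ln(1/\delta)}/(n\epsilon)\big)$ [BFTT19]. In between, the gap is $O(\sqrt{\ln n})$.

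Whenever the central rate is $o(1)$, attaining it therefore requires $\Omega(\min\{d,m_0\}/\ln n)$ messages per client, with or without interaction.

In *selection*, the records are i.i.d. on $\{\pm1\}^d$ with $d\ge2$. With probability at least $2/3$, the server must output a coordinate whose mean is within $\alpha\in(0,1/2]$ of the largest.

**Theorem 4 (Selection).**

1. **Lower bound:** Let $m\ge1$ and $\delta\le10^{-4}/n$. Every $(\epsilon,\delta)$-DP selection protocol with average load $m$ satisfies $mn=\Omega\big(d/(\alpha^2\ln n)\big)$.
2. **Achievability:** Let $1\le m\le m_0$ and $d\ge\ln^2n$. For an absolute constant $C$, such a protocol exists whenever $n\ge C\alpha^{-2}\ln d$ and $mn\ge Cd/(\alpha^2\kappa)$.

The two lower bounds are proved in Sections 4.4 and 4.5, and the protocols are given in Sections 5.4 and 5.5.

## 4 Lower Bounds for Interactive Protocols

We work with two transcripts. The one that names the senders factors across clients but need not be private. The actual transcript is private but need not factor. Section 4.1 connects the two, and the remaining subsections apply this connection. All record domains in this section are finite.

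### 4.1 Reduction to a Single Client

Call the positions of anonymous messages in $\Pi$ *slots*. Let $L_i$ be the set of slots filled by client $i$, and let $L=(L_1,\dots,L_n)$.

**Lemma 5.** There are nonnegative functions $c,q_1,\dots,q_n$ such that, for every input $x$,
$$\Pr[\Pi=\pi,L=l\mid x]=c(\pi,l)\prod_{i=1}^nq_i(\pi,l_i;x_i).$$

*Proof.* Run client $i$ alone on $x_i$, giving it the appropriate prefix of $\pi$ in each round. Let $q_i(\pi,l_i;x_i)$ be the probability that, in every round, it produces its signed message in $\pi$ and the multiset found in that round's slots of $l_i$. This event depends only on its own coins.

Let $c(\pi,l)$ be the probability that the shuffler, given these multisets, arranges them as $(\pi,l)$ specifies. An execution yields $(\pi,l)$ exactly when these $n+1$ independent events all occur. ∎

Write $\Pi_P$ for the law of $\Pi$ when the records are i.i.d. from $P$. Fix a reference distribution $P$. Let $K_i(\cdot\mid x)$ be the law of
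$$W_i=(\Pi,L_i)$$
when client $i$ holds $x$ and all other records are i.i.d. from $P$. Let $K_iP'$ be its average over $x\sim P'$.

**Lemma 6.** For every distribution $P'$,
$$h^2(\Pi_P,\Pi_{P'})\le4\sum_{i=1}^nh^2(K_iP,K_iP').$$

*Proof.* For $A\subseteq[n]$, let $\Gamma_A$ be the law of $(\Pi,L)$ when the clients in $A$ draw from $P'$ and the others draw from $P$. Write $q_i^P$ and $q_i^{P'}$ for the averages of $q_i$ under the two distributions. Lemma 5 gives
$$\Gamma_A=c\prod_{i\in A}q_i^{P'}\prod_{i\notin A}q_i^P.$$
For disjoint $A$ and $B$, it follows that $\Gamma_A\Gamma_B=\Gamma_\emptyset\Gamma_{A\cup B}$ pointwise. The unit vectors $v_A=\sqrt{\Gamma_A}$ therefore satisfy
$$\|v_A-v_B\|=\|v_\emptyset-v_{A\cup B}\|. \tag{5}$$

We now apply the argument of [Jay09]. For disjoint sets $A_1,\dots,A_r$ with $r$ even,
$$\sum_{j<j'}\|v_{A_j}-v_{A_{j'}}\|^2=r\sum_j\|v_{A_j}-v_\emptyset\|^2-\Big\|\sum_j(v_{A_j}-v_\emptyset)\Big\|^2\le r\sum_j\|v_{A_j}-v_\emptyset\|^2.$$
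A uniformly random perfect matching contains each pair with probability $1/(r-1)$. By (5), we can thus merge the sets in pairs while multiplying $\sum_j\|v_{A_j}-v_\emptyset\|^2$ by at most $r/(r-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
$$h^2(\Pi_P,\Pi_{P'})\le h^2(\Gamma_\emptyset,\Gamma_{[n]})\le4\sum_ih^2(\Gamma_\emptyset,\Gamma_{\{i\}}).$$

It remains to remove the other clients' labels from the $i$th term. Put $r_i(\pi,l_i)=\sum_{l_{-i}}c(\pi,l)\prod_{j\ne i}q_j^P(\pi,l_j)$. Then $K_iP=r_iq_i^P$ and $K_iP'=r_iq_i^{P'}$. Because $q_i$ does not depend on $l_{-i}$,
$$h^2(\Gamma_\emptyset,\Gamma_{\{i\}})=\sum_{\pi,l_i}r_i\Big(\sqrt{q_i^P}-\sqrt{q_i^{P'}}\Big)^2=h^2(K_iP,K_iP').\qquad∎$$

The channel $K_i$ does not depend on $P'$, so we can sum Lemma 6 over many alternatives.

Privacy enters through the first component of $W_i$. Write $K_i(\pi\mid x)$ for its marginal. Averaging Definition 3 over the other records, and over a replacement for $x$ drawn from $P$, gives

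$$K_i(\Pi\in E\mid x)\le e^\epsilon\,\Pi_P(E)+\delta\qquad\text{for all }x\text{ and }E. \tag{6}$$

### 4.2 Lower Bound for Learning: Proof of Theorem 1

We may assume $D\ge48$, since the claim is trivial otherwise. Let $P$ draw an example $z$ from the distribution that witnesses the SQ dimension, together with an independent uniform label $y$. The law of an example labeled by $c_\theta$ is $P_\theta=(1+\phi_\theta)P$, where $\phi_\theta(z,y)=yc_\theta(z)$.

In $L^2(P)$, the Gram matrix of the $\phi_\theta$ has absolute row sums at most 2. Hence

$$\sum_\theta\langle u,\phi_\theta\rangle^2\le2\|u\|^2\qquad\text{for every }u. \tag{7}$$

Fix a client $i$. For $\omega=(\pi,l_i)$, truncate its channel to
$$u_\omega(x)=K_i(\omega\mid x)\min\Big\{1,\frac{e^\epsilon\,\Pi_P(\pi)}{K_i(\pi\mid x)}\Big\},$$
with value zero if $K_i(\pi\mid x)=0$. For each $x$, the mass removed is $\sum_\pi\big(K_i(\pi\mid x)-e^\epsilon\Pi_P(\pi)\big)_+$, which is at most $\delta$ by (6).

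We also have $u_\omega(x)\le e^\epsilon\Pi_P(\pi)$. A transcript has at most $mn$ slots, and client $i$ fills at most $m$ of them. Each $\pi$ therefore admits at most $\sum_{j\le m}\binom{mn}j\le(en)^m$ values of $l_i$, and so
$$\sum_\omega\max_xu_\omega(x)\le e^\epsilon(en)^m.$$

Now $\mathbb E_{P_\theta}u_\omega-\mathbb E_Pu_\omega=\langle u_\omega,\phi_\theta\rangle$. Applying (3), (2) and (7), in that order,
$$\sum_\theta h^2(K_iP,K_iP_\theta)\le2\delta D+\sum_{\omega:\,\mathbb E_Pu_\omega>0}\frac{2\,\mathbb E_Pu_\omega^2}{\mathbb E_Pu_\omega}\le2\delta D+2e^\epsilon(en)^m.$$
Lemma 6 then yields

$$\frac1D\sum_\theta\mathrm{TV}(\Pi_P,\Pi_{P_\theta})^2\le8n\delta+\frac{8ne^\epsilon(en)^m}D. \tag{8}$$

Let $E_\theta$ be the event that the output has correlation at least $1/2$ with $c_\theta$. It has probability at least $2/3$ under $P_\theta$. By (7), any hypothesis belongs to at most 8 of these events. Their average probability under $P$ is thus at most $8/D\le1/6$.

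The average total variation distance is therefore at least $1/2$, and the left side of (8) is at least $1/4$. Since $8n\delta\le1/8$ and $\epsilon\le1$, we obtain $D\le64(en)^{m+1}$. ∎

### 4.3 An Information Bound for Product Distributions

Let $P_\mu$ be the product distribution on $\{\pm1\}^k$ with mean $\mu$, and abbreviate $\Pi_{P_\mu}$ to $\Pi_\mu$.

**Lemma 7.** Consider an $(\epsilon,\delta)$-DP protocol with average load $m\ge1$, and put $b=m\ln(en)$. Let $\mu\in[-\frac12,\frac12]^k$. For each $j$, let $\mu^{(j)}\in[-1,1]^k$ differ from $\mu$ only in coordinate $j$, by at most $\Delta$. Then
$$\sum_{j=1}^kh^2(\Pi_\mu,\Pi_{\mu^{(j)}})\le16\Delta^2n\min\{k,\ 3b+3\delta k\}.$$

*Proof.* Take $P=P_\mu$, and let $X_i$ be the record of client $i$. With $\Delta_j=\mu_j^{(j)}-\mu_j$,
$$\frac{P_{\mu^{(j)}}(x)}{P_\mu(x)}=1+\frac{\Delta_j(x_j-\mu_j)}{1-\mu_j^2}.$$
By (2) and Pinsker's inequality,
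$$h^2(K_iP_\mu,K_iP_{\mu^{(j)}})\le\frac{16}9\Delta^2\,\mathbb E\big(\mathbb E[X_{ij}\mid W_i]-\mu_j\big)^2\le4\Delta^2I(X_{ij};W_i).$$
The coordinates of $X_i$ are independent, so $\sum_jI(X_{ij};W_i)\le I(X_i;W_i)$. By Lemma 6, the sum in the statement is at most $16\Delta^2\sum_iI(X_i;W_i)$.

Each mutual information is at most $k$, which gives the first bound. For the second, write
$$I(X_i;W_i)\le I(X_i;\Pi)+H(L_i\mid\Pi).$$

*The transcript.* Fix $x$, and let $E=\{\pi:K_i(\pi\mid x)>2e^\epsilon\Pi_\mu(\pi)\}$. By (6), $E$ has probability at most $2\delta$ given $X_i=x$. The ratio $K_i(\pi\mid x)/\Pi_\mu(\pi)$ never exceeds $1/P_\mu(x)\le4^k$. Thus
$$I(X_i;\Pi)\le\epsilon+\ln2+2\delta k\ln4\le2+3\delta k.$$

*The labels.* Given $\Pi=\pi$, let $p_{s,i}$ be the probability that slot $s$ belongs to client $i$, so that $\sum_ip_{s,i}=1$. The set $L_i$ is determined by its indicator bits, and a bit with mean $p$ has entropy at most $p\ln(e/p)$. Hence
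$$\sum_iH(L_i\mid\Pi=\pi)\le\sum_s\sum_ip_{s,i}\ln\frac e{p_{s,i}}\le(\text{number of slots})\cdot\ln(en).$$
Taking expectations gives $\sum_iH(L_i\mid\Pi)\le nb$. Since $b\ge1$, we conclude that $\sum_iI(X_i;W_i)\le n(3b+3\delta k)$. ∎

### 4.4 Lower Bound for Optimization: Proof of Theorem 3, Part 1

Let $k=\min\{d,\lfloor nb\rfloor\}$, and regard $\{\pm1\}^k$ as a subset of $\mathbb R^d$ by padding with zeros. Take $f(\theta;x)=-\langle\theta,x\rangle/\sqrt k$. Set
$$B=n\min\{k,6b\},\qquad a=\frac1{16}\sqrt{k/B}\le\frac1{16}.$$

Choose $v\in\{\pm1\}^k$ uniformly, and draw the records from $P_{av}$. For $\|\theta\|\le1$, the excess loss is
$$a\Big(1-\frac{\langle\theta,v\rangle}{\sqrt k}\Big)\ge\frac a2\Big\|\theta-\frac v{\sqrt k}\Big\|^2\ge\frac a{2k}\,\#\{j\le k:\theta_jv_j\le0\}.$$

Let $v^{(j)}$ be $v$ with coordinate $j$ flipped. Since $\delta k\le b$, Lemma 7 with $\Delta=2a$ gives, for every $v$,
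$$\frac1k\sum_j\mathrm{TV}(\Pi_{av},\Pi_{av^{(j)}})\le\sqrt{64a^2B/k}=\frac12.$$

The probabilities of a wrong or zero sign in coordinate $j$ under $v$ and under $v^{(j)}$ sum to at least $1-\mathrm{TV}(\Pi_{av},\Pi_{av^{(j)}})$. Averaging over $v$ and $j$, the expected number of such coordinates is at least $k/4$. The excess risk is therefore at least
$$\frac a8=\frac1{128}\sqrt{\max\Big\{\frac1n,\ \frac k{6nb}\Big\}}.$$
This is the claimed bound, because $\lfloor nb\rfloor\ge nb/2$. ∎

The same count gives squared error at least $a^2/4$ for estimating the mean of $x/\sqrt k$. Interactive mean estimation on the unit ball thus has squared error $\Omega(\min\{1,d/(nm\ln n)\})$.

### 4.5 Lower Bound for Selection: Proof of Theorem 4, Part 1

Take $\mu=0$ and $\mu^{(j)}=2\alpha e_j$. Under $\mu^{(j)}$, the output is $j$ with probability at least $2/3$. Under $\mu$, the probabilities of the $d$ outputs sum to at most one. The $d$ total variation distances therefore sum to at least $2d/3-1\ge d/6$.

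By Cauchy–Schwarz and Lemma 7,
$$d/36\le192\alpha^2nb+192\alpha^2n\delta d.$$
The last term is at most $d/72$, so $nb=\Omega(d/\alpha^2)$. ∎

## 5 Achievability: Privacy, Communication, and Accuracy Analyses

### 5.1 Simulating a Curator: Proof of Theorem 2

Most clients will contribute anonymity instead of data. Their presence lets the others hide nearly $\log n$ bits per message.

Treat the random bits $\rho$ of $\mathcal A$ as further inputs, and apply Lemma 4 with $p=kd+3t\le3(S+t)$. Insert copy gates so that every wire feeds at most two gates and at most one output parity. This increases the size by a constant factor and creates no new wire values.

Clients $1,\dots,k$ hold the data. Assign a distinct further client to own each wire. Set $\nu=n/Q$ and $\sigma=\log(Q/\beta)$. Each sum below is a separate execution of the protocol of Lemma 3, joined by $\lceil e\nu\rceil+t$ new *helper* clients whose inputs are zero.

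**Algorithm 1 (Curator simulation).**

1. **Share the records.** For each $i\le k$ and each coordinate $j\le d$, the owners of shares $2,\dots,2p+1$ of $x_{ij}$ choose uniform bits. For each $i$, run one sum over $\mathbb F_2^d$. Client $i$ enters $x_i$, and the owner of a share $r$ of coordinate $j$ enters $re_j$. The public result is the vector of first shares.
2. **Share the coins.** The owners of all shares of $\rho$, and of all random-bit gates, choose uniform bits.
3. **Evaluate the gates** in topological order. To transfer a bit, run a sum over $\mathbb F_2$ in which the sender enters the bit and the receiver enters a fresh uniform pad. The receiver subtracts its pad from the result.
4. **Decode.** For each output bit, the owners of its designated wires run a sum over $\mathbb F_2$.

**Accuracy.** The input wires carry fresh encodings of $(x_1,\dots,x_k,\rho)$ with $\rho$ uniform, and every sum is exact. The output is therefore $\mathcal A(x_1,\dots,x_k;\rho)$.

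**Communication.** For an absolute constant $C_1$, the quantity $R=C_1(S+t)^3$ bounds both the number of sums and the number of non-helper clients. Taking $C=4C_1$, the number of clients used is at most
$$R(2+e\nu+t)\le R\nu(4+t)\le Q\nu=n.$$

A sum on $\ell$ bits costs each participant at most $4+(\ell+2\sigma)/\log\nu$ messages, including the signed one. Each client joins at most five sums, of total length at most $d+4$. This gives the stated load.

**Privacy.** Fix at most $t$ colluders. In every sum, at least $e\nu$ participants do not collude. The sum of their inputs is determined by the public result and the colluders' inputs. By Lemma 3, their messages can be simulated from this information, up to distance $2^{-\sigma}$.

Later steps depend on a sum only through its result, so we can replace the sums one at a time. The real view is then within $R2^{-\sigma}\le\beta$ of a post-processing of an ideal view, in which each sum reveals only its result.

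In the ideal view, a transfer to a non-colluding receiver reveals an independent uniform bit. A transfer to a colluder reveals an input of that colluder's gate. The ideal view can thus be generated from

- the colluders' records,
- the output, and
- the values of at most $p$ fixed wires, namely the $kd$ first shares and at most three wires per colluder.

By Lemma 4, these wire values have the same law for every $(x,\rho)$. They are therefore independent of the output, and their law does not depend on $x$. The ideal view is a post-processing of $\mathcal A(x)$ and the colluders' records, so it is $(\epsilon,\delta)$-DP for the other clients. Passing to the real view increases $\delta$ by at most $(1+e^\epsilon)\beta\le4\beta$. ∎

### 5.2 Learning Parities: Proof of Corollary 1

The $2^d$ parities are orthogonal under the uniform distribution, so Theorem 1 gives the lower bound.

Kasiviswanathan et al. [KLN+11] give a polynomial-time $(\epsilon,0)$-DP learner for parities, which we run with error $1/4$ and confidence $3/4$. Put $\beta=\delta/8$, and implement its random choices with finitely many bits, to total variation error $\beta$. The resulting learner is $(\epsilon,4\beta)$-DP and has confidence at least $2/3$. Its circuit has size $\mathrm{poly}(d,\log(1/\beta))$, which is $\mathrm{poly}(d)$ because $n\le2^d$.

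Apply Theorem 2 to records of $d+1$ bits, with any $t\le d$, and choose $K$ so that $Q\le d^K$. Then
$$\log(n/Q)\ge\log n-K\log d\ge\tfrac12\log n\qquad\text{and}\qquad\log(Q/\beta)=O_a(\log n).$$
The upper bound follows. ∎

### 5.3 Anonymous Polling

The remaining protocols use one primitive. To *poll* a group of $N$ clients, each member sends an anonymous ping with probability $1/N$. This is repeated until exactly one ping appears. Its sender then anonymously sends the output of a $\kappa$-LDP randomizer, which may be chosen from the transcript so far.

**Lemma 8.** Let $m$ and $\kappa$ be as in (4). If $\sqrt T/N\le\sqrt{m/n}$, then $T\ge1$ adaptive polls of the group are $(\epsilon,\delta)$-DP. They use at most $4T$ messages in expectation.

*Proof.* An attempt sends one ping in expectation and succeeds with probability at least $1/e$. By Wald's identity, a poll uses at most $e+1<4$ messages in expectation.

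The ping counts do not depend on the data. Given these counts and the past, the respondent is uniform in the group. Its report thus has law $M=\frac1N\sum_iM_i$, where $M_i$ is the law of client $i$'s randomized record.

Changing one record replaces some $M_i$ by a law $M_i'$ with $M_i'\le e^\kappa M_j$ for every $j$. Hence $M_i'\le e^\kappa M$, and each poll is $(\epsilon',0)$-DP with $\epsilon'=e^\kappa/N$. By (4),
$$\sqrt T\epsilon'\le e^\kappa\sqrt{m/n}\le e\sqrt{m_0/n}\le\frac\epsilon{4\sqrt{\ln(1/\delta)}}.$$
Lemma 1 bounds the total privacy parameter by $\sqrt2\epsilon/4+\epsilon^2/8\le\epsilon$. ∎

### 5.4 Achievability for Optimization: Proof of Theorem 3, Part 2

Note that $m_0\ge1$ implies $n\ge120$. Put
$$V=1+c_0d/\kappa,\qquad\eta^2=\frac1n+\frac V{mn},\qquad J=\lfloor\log_4n\rfloor-1.$$
For $1\le j\le J$, let
$$n_j=\lfloor n2^{-j}\rfloor,\qquad T_j=\lfloor mn4^{-j-1}\rfloor,\qquad\lambda_j=8^j\eta.$$
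Each of these floors is at least one, and hence at least half its argument. Choose disjoint groups of clients $G_1,\dots,G_J$ with $|G_j|=n_j$.

**Algorithm 2 (Localized SGD by polling).** Start from any $\theta_0\in\mathcal C$. For $j=1,\dots,J$:

1. Let $\mathcal C_j=\{\theta\in\mathcal C:\|\theta-\theta_{j-1}\|\le1/\lambda_j\}$, and set $w_1=\theta_{j-1}$.
2. For $s=1,\dots,T_j$, poll $G_j$. The respondent computes a subgradient $g$ of its loss at $w_s$, and sends $\kappa$ independent copies of $\mathcal R(g)$ in a single message. With $\hat g_s$ denoting their average, set
$$w_{s+1}=\mathrm{Proj}_{\mathcal C_j}\Big(w_s-\frac{\hat g_s+\lambda_j(w_s-\theta_{j-1})}{\lambda_js}\Big).$$
3. Set $\theta_j=w_{T_j+1}$.

The output is $\theta_J$.

**Privacy.** Each report is $\kappa$-LDP, and $\sqrt{T_j}/n_j\le\sqrt{m/n}$. By Lemma 8, each phase is $(\epsilon,\delta)$-DP. A record is used in only one phase, so the whole protocol has the same guarantee.

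**Communication.** The expected number of messages is at most $4\sum_jT_j\le mn$.

**Convergence.** Let $\hat\theta_j$ be the minimizer over $\mathcal C$ of
$$\hat F_j(\theta)=\frac1{n_j}\sum_{i\in G_j}f(\theta;x_i)+\frac{\lambda_j}2\|\theta-\theta_{j-1}\|^2.$$
Strong convexity and the Lipschitz property give $\lambda_j\|\hat\theta_j-\theta_{j-1}\|^2\le\|\hat\theta_j-\theta_{j-1}\|$, so $\hat\theta_j\in\mathcal C_j$.

Condition on the data and on $\theta_{j-1}$. By Lemma 2, the numerator in step 2 is an unbiased subgradient of $\hat F_j$ with second moment at most $2V+2\le4V$. Writing $a_s=\mathbb E\|w_s-\hat\theta_j\|^2$, strong convexity gives
$$a_{s+1}\le(1-2/s)a_s+\frac{4V}{\lambda_j^2s^2}.$$
By induction, $a_{s+1}\le4V/(\lambda_j^2s)$. In particular,

$$\mathbb E\|\theta_j-\hat\theta_j\|^2\le\frac{4V}{\lambda_j^2T_j}. \tag{9}$$

Replacing one record in $G_j$ moves $\hat\theta_j$ by at most $2/(\lambda_jn_j)$. By the stability argument of [BE02], this also bounds the expected gap between its population loss and its empirical loss. For every $u\in\mathcal C$ determined by the earlier phases and their data, comparing $\hat F_j(\hat\theta_j)$ with $\hat F_j(u)$ therefore gives

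$$\mathbb E[F(\hat\theta_j)-F(u)]\le\frac{\lambda_j}2\,\mathbb E\|u-\theta_{j-1}\|^2+\frac2{\lambda_jn_j}. \tag{10}$$

Apply (10) with $u$ a minimizer of $F$ when $j=1$, and with $u=\hat\theta_{j-1}$ when $j>1$. Summing, and using (9) and $\|\theta_J-\hat\theta_J\|\le2/\lambda_J$,
$$\mathbb EF(\theta_J)-\min_{\mathcal C}F\le2\lambda_1+\sum_{j<J}\frac{16V}{\lambda_jT_j}+\sum_{j\le J}\frac2{\lambda_jn_j}+\frac2{\lambda_J}.$$
The four terms are at most $16\eta$, $128V/(\eta mn)$, $2/(\eta n)$ and $32/(\eta n)$, respectively. Each is $O(\eta)$, and $\eta=O\big(1/\sqrt n+\sqrt{d/(nm\kappa)}\big)$. ∎

### 5.5 Achievability for Selection: Proof of Theorem 4, Part 2

By Hoeffding's inequality, with probability at least $5/6$ every empirical coordinate mean is within $\alpha/4$ of its population value. It therefore suffices to find, with probability at least $5/6$, a coordinate within $\alpha/2$ of the largest empirical mean.

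We run median elimination [EMM06], polling the group of all $n$ clients. A report contains $1$-LDP randomized responses for at most $\kappa$ requested coordinates. After rescaling, each response is an unbiased estimate of the corresponding empirical mean, with constant variance. Given the data and the requests, different reports are independent.

In phase $j=1,\dots,\lceil\log d\rceil$, there are $\lceil d/2^{j-1}\rceil$ surviving coordinates. Split them into blocks of size at most $\kappa$, and poll each block $O(j^6/\alpha^2)$ times. By Chebyshev's inequality, each estimate then has error at most $\alpha/(8j^2)$, except with probability $p_j=1/(40j^2)$. Keep the better half of the coordinates, rounding up.

The best surviving mean can drop by more than $\alpha/(4j^2)$ only if the best coordinate's estimate fails, or if at least half of the estimates fail. By Markov's inequality, this has probability at most $3p_j$. Over all phases, the total drop is below $\alpha/2$, except with probability less than $1/6$.

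The number of polls is $O\big((d/\kappa+\log^7d)/\alpha^2\big)$. Since $\kappa\le\ln n\le\sqrt d$, this is $O(d/(\kappa\alpha^2))$, which is at most $mn/4$ for large $C$. Lemma 8 now gives both the load and the privacy guarantee. ∎

## 6 Discussion

Interaction lets the shuffle model run general secure computation, but each anonymous message can conceal only the identity of its sender. We used this fact to determine the number of messages needed for parity learning, convex optimization and selection. The lower bounds concern information-theoretic privacy without pre-shared secrets, so they do not apply to protocols whose privacy rests on public-key encryption.

Some questions remain. Theorem 3 leaves a factor of up to $\sqrt{\ln n}$ when $m$ is just below $m_0$, and the protocols of Theorems 3 and 4 bound the average load rather than the maximum. Corollary 1 does not determine the additive constant. Theorem 2 keeps its optimal leading constant for $n^{o(1)}$ colluders, and we do not know the right constant when a fixed fraction of the clients collude.

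## Appendix A: Proof of Lemma 3

We use a collision calculation, as in [IKOS06, BBGN20]. Let $g\ge e\nu$ be the number of participants, and let $q=2^\ell$.

Let $a_{s,1},\dots,a_{s,g}$ be the vectors with tag $s$, in their published order. These vectors are independent and uniform. Moreover, $u_{j,s}=a_{s,\tau_s(j)}$ for independent uniform permutations $\tau_1,\dots,\tau_w$ that are independent of $a$. The signed message of participant $j$ is $z_j+y_j$, where $y_j=\sum_sa_{s,\tau_s(j)}$.

Given $a$, the vector $y$ lies in the coset $\{y:\sum_jy_j=\sum_{s,j}a_{s,j}\}$, which has size $q^{g-1}$. If $y$ were uniform on this coset, the transcript would depend on $z$ only through $\sum_jz_j$. The expected $\chi^2$-divergence of $y$ from the uniform law is
$$q^{g-1}\Pr[y(a,\tau)=y(a,\tau')]-1,$$
where $\tau'$ is an independent copy of $\tau$.

Fix $\tau$ and $\tau'$. By Fourier inversion, the collision probability over $a$ is $q^{-g}$ times the number of $\xi\in(\mathbb F_2^\ell)^g$ that satisfy $\xi\circ\tau_s^{-1}=\xi\circ(\tau_s')^{-1}$ for every $s$. If $\xi$ has $M$ distinct rearrangements, it satisfies these conditions with probability $M^{-w}$ over $\tau,\tau'$. Grouping the vectors $\xi$ by their histograms gives
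$$q^{g-1}\Pr[y(a,\tau)=y(a,\tau')]=\frac1q\sum_{\text{histograms}}M^{1-w}.$$

The $q$ histograms with a single value contribute 1 in total. For a histogram with $r\ge2$ distinct values,
$$M\ge M_r:=g(g-1)\cdots(g-r+2)\ge(g/e)^{r-1}\ge\nu^{r-1}.$$
The number of such histograms is $\binom qr\binom{g-1}{r-1}\le q^rM_r/r!$. With $\lambda=q\nu^{2-w}\le2^{-2\sigma}$, the expected divergence is therefore at most
$$\sum_{r\ge2}\frac{q^{r-1}M_r^{2-w}}{r!}\le\sum_{r\ge2}\frac{\lambda^{r-1}}{r!}\le\lambda.$$
The total variation distance is at most $\sqrt\lambda/2\le2^{-\sigma}$. ∎
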